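\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage[authoryear,round]{natbib}

\newcommand{\bfm}[1]{\boldsymbol{#1}}
\def\bA{{\bfm A}} \def\bB{{\bfm B}} \def\bD{{\bfm D}} \def\bE{{\bfm E}}
\def\bF{{\bfm F}} \def\bG{{\bfm G}} \def\bI{{\bfm I}} \def\bL{{\bfm L}}
\def\bM{{\bfm M}} \def\bP{{\bfm P}} \def\bQ{{\bfm Q}} \def\bR{{\bfm R}}
\def\bS{{\bfm S}} \def\bV{{\bfm V}} \def\bW{{\bfm W}} \def\bX{{\bfm X}}
\def\bY{{\bfm Y}} \def\bZ{{\bfm Z}}
\def\be{{\bfm e}} \def\bu{{\bfm u}} \def\bv{{\bfm v}} \def\bw{{\bfm w}} \def\bz{{\bfm z}}
\def\EE{\mathbb{E}} \def\PP{\mathbb{P}} \def\RR{\mathbb{R}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\overline{\varepsilon}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}[section]
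\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf A Short Proof of the Convergence Rates\\ in the Modewise Additive Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Chen, Han, Li and Xu for COMPAS, an alternating projection estimator of the loading spaces in the modewise additive factor model. One elementary singular value inequality is applied twice, to the projected data and to their Gram matrix. All stochastic terms are bounded by one covering lemma built on scalar tail bounds. No matrix Bernstein inequality, eigengap condition or analysis of the initial estimator is needed. We obtain the original rates and probability bound for weak factors, unbalanced dimensions and growing ranks, simultaneously for all starting values. We also correct the original iteration count. When the ranks grow it needs a term logarithmic in the rank, and an example shows that this term is sharp up to an iterated logarithm.
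\end{abstract}

\section{Introduction}\label{sec:intro}

Factor models explain the dependence among many time series by a few latent variables \citep{bai2003,lam2012}. When the observations are matrices, the Tucker model lets one small factor matrix act on both rows and columns \citep{wang2019,chen2022}, and its loadings can be estimated by iterated projections \citep{han2024}. An alternative is to give the rows and the columns their own factors:
\begin{equation}\label{eq:model}
\bX_t=\bF_t\bA^\top+\bB\bG_t^\top+\bE_t\in\RR^{d_1\times d_2},\qquad t=1,\dots,n.
\end{equation}
Here $\bF_t\in\RR^{d_1\times r_1}$ and $\bG_t\in\RR^{d_2\times r_2}$ are latent, $\bA\in\RR^{d_2\times r_1}$ and $\bB\in\RR^{d_1\times r_2}$ are loading matrices, and $\bE_t$ is noise.

\citet{yuan2023} fitted a model of this form by quasi-likelihood. For independent samples, \citet{tang2025} estimated the two loading spaces by projecting alternately on their orthogonal complements. \citet{chen2025} call \eqref{eq:model} the modewise additive factor model and study such an iteration, named COMPAS, for mixing factors and weak loadings. Their main result, Theorem~4.2, bounds the error of COMPAS and underlies their inferential theory. For their analysis they develop matrix Bernstein inequalities for quadratic forms $\sum_t\bF_t^\top\bW\bF_t$ of dependent matrices, together with further matrix tail inequalities.

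In this paper we prove that theorem by a more direct route. Three observations shorten the argument. First, each update discards only a few directions, and no direction carries much of the factor energy. The signal therefore survives \emph{every} update, however poor the current estimate, and no basin of attraction has to be found. Second, the inequality \eqref{eq:EY} below has no gap condition, so it can be used from the first step. Third, besides the principal angle we follow the squared norm of the loadings that the current estimate misses. This quantity obeys a closed recursion, free of cross terms and of factor strengths, and it absorbs the terms in the angle recursion that would otherwise grow with the ranks.

The rates, the probability and the conditions on the contraction factors are those of \citet{chen2025}. Two details of their printed statement cannot be kept literally. The condition $r_1\ll d_2$, $r_2\ll d_1$ of their Section~3 has to be a hypothesis, and the iteration count needs an adjustment. Section~\ref{sec:sharp} shows that the statement is false without these changes.

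The individual tools are known. Inequality \eqref{eq:EY} is the projection error bound of \citet{zhang2018} and \citet{luo2021}. Covering arguments are standard \citep{vershynin2018}, and conditioning on the factors to obtain Gaussian terms follows \citet{chen2022} and \citet{han2024}. Temporal dependence enters through the scalar inequality of \citet{mpr2011}. The idea of an error contraction, and the form of its coefficients, belong to \citet{chen2025}. We know of no proof of their theorem other than their own. The version of their paper available to us omits the appendices that contain it, so our comparison rests on the account in their main text. We use none of their results.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\Fr$ for the Frobenius norm, and $\sigma_j$ for the $j$th largest singular value. Projections are orthogonal, and $\bP_\bA,\bP_\bB$ project on the column spaces of $\bA,\bB$. Projections of equal rank satisfy
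\[
\|\bP-\bP'\|=\|(\bI-\bP)\bP'\|\le1,\qquad \|\bP-\bP'\|_\Fr=\sqrt2\,\|(\bI-\bP)\bP'\|_\Fr .
\]
The constants $c,C,K$, and those implied by $\lesssim$ and $\asymp$, depend only on the constants in Assumptions~\ref{as:noise}--\ref{as:load}. They do not depend on $n$, the dimensions or the ranks.

\subsection{Organization}
Section~\ref{sec:est} recalls the estimator. Section~\ref{sec:theory} states the convergence theorem and discusses its sharpness. Section~\ref{sec:ineq} gives the two probabilistic lemmas, and Section~\ref{sec:concl} concludes. The theorem is proved in Appendix~\ref{app:main} and the lemmas in Appendix~\ref{app:lem}. Appendix~\ref{app:ex} contains the examples, which the proof does not use.

\section{Estimation}\label{sec:est}

For a positive semidefinite $\bS$, let $\Proj_r(\bS)$ be the projection on $r$ leading eigenvectors, with ties broken arbitrarily. COMPAS starts from projections $\widehat\bP_\bA^{(0)},\widehat\bP_\bB^{(0)}$ of ranks $r_1,r_2$. Iteration $i\ge1$ consists of two updates:
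\begin{equation}\label{eq:compas}
\widehat\bP_\bB^{(i)}=\Proj_{r_2}\Big(\sum_{t=1}^n\bX_t(\bI-\widehat\bP_\bA^{(i-1)})\bX_t^\top\Big),\qquad
\widehat\bP_\bA^{(i)}=\Proj_{r_1}\Big(\sum_{t=1}^n\bX_t^\top(\bI-\widehat\bP_\bB^{(i)})\bX_t\Big).
\end{equation}
\citet{chen2025} start from the leading eigenvectors of $\sum_t\bX_t^\top\bX_t$ and $\sum_t\bX_t\bX_t^\top$. We allow any start, which may depend on the data. The errors are
\[
\eps_\bA^{(i)}=\|\widehat\bP_\bA^{(i)}-\bP_\bA\|,\qquad \eps_\bB^{(i)}=\|\widehat\bP_\bB^{(i)}-\bP_\bB\|.
\]
Transposing \eqref{eq:model} exchanges $(\bF_t,\bA,d_1,r_1)$ with $(\bG_t,\bB,d_2,r_2)$, so it is enough to analyze one of the two updates.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Convergence Rates for the Loading Spaces}

We work under Assumptions 1--5 of \citet{chen2025}, leaving out stationarity and the lower bound on the noise variance, which are not needed.

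\begin{assumption}[Noise]\label{as:noise}
Given the factor processes, the $\bE_t$ are independent centered Gaussian matrices, and each $\mathrm{vec}(\bE_t)$ has covariance $\preceq\overline\sigma^2\bI$.
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
The processes $\{\bF_t\}$ and $\{\bG_t\}$ are independent of each other. Each has strong mixing coefficients $\alpha(j)\le\exp(-cj^{\theta_1})$, where $\theta_1>0$.
\end{assumption}

\begin{assumption}[Factor rows]\label{as:rows}
For each $t$, the rows of $\bF_t$ are independent and centered, and the eigenvalues of their covariance matrices lie between two positive constants. The same holds for $\bG_t$.
\end{assumption}

\begin{assumption}[Tails]\label{as:tail}
Every row $\bz$ of $\bF_t$ or $\bG_t$ satisfies $\PP(|\bu^\top\bz|\ge x)\le C\exp(-cx^{\theta_2})$ for all unit $\bu$ and all $x>0$, where $0<\theta_2\le2$.
\end{assumption}

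\begin{assumption}[Loading strength]\label{as:load}
For some $0\le\delta_0\le\delta_1<1$,
\[
d_2^{(1-\delta_1)/2}\lesssim\sigma_{r_1}(\bA)\le\|\bA\|\lesssim a:=d_2^{(1-\delta_0)/2},\qquad
d_1^{(1-\delta_1)/2}\lesssim\sigma_{r_2}(\bB)\le\|\bB\|\lesssim b:=d_1^{(1-\delta_0)/2}.
\]
\end{assumption}

Put $\gamma=1/\varphi=1/\theta_1+2/\theta_2>1$ and $d=\min\{d_1,d_2\}$. The leading rates and contraction factors of \citet{chen2025} are
\begin{align*}
\eps_\bA&=\frac1{d_2^{1-\delta_1}}+\frac{d_2^{\delta_1-\delta_0/2}}{\sqrt{nd_1}},&
\eta_\bA&=\frac{r_2b\,\{a(d_2+d_1r_2)^\gamma+b\,d_2^\gamma\}}{nd_1d_2^{1-\delta_1}},\\
\eps_\bB&=\frac1{d_1^{1-\delta_1}}+\frac{d_1^{\delta_1-\delta_0/2}}{\sqrt{nd_2}},&
\eta_\bB&=\frac{r_1a\,\{b(d_1+d_2r_1)^\gamma+a\,d_1^\gamma\}}{nd_2d_1^{1-\delta_1}}.
\end{align*}
Their final rates are $\beps_\bA=\eps_\bA+\eta_\bA\eps_\bB$ and $\beps_\bB=\eps_\bB+\eta_\bB\eps_\bA$. Given $\rho_1,\rho_2\in(0,1)$ and $\rho=\rho_1\rho_2$, their iteration count, truncated at zero, is
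\[
\tau=\Big\lfloor\max\big\{0,\ \log(\eps_\bA^{(0)}/\eps_\bA),\ \log(\eps_\bB^{(0)}/\eps_\bB)\big\}\big/\log(1/\rho)\Big\rfloor .
\]
We also use a second measure of error. For projections $\bP$ on $\RR^{d_2}$ and $\bQ$ on $\RR^{d_1}$, let
\[
h_\bA(\bP)=\|(\bI-\bP)\bA\|_\Fr^2/d_2,\qquad h_\bB(\bQ)=\|(\bI-\bQ)\bB\|_\Fr^2/d_1 .
\]
Its initial value $h_0=h_\bA(\widehat\bP_\bA^{(0)})$ always satisfies $h_0\le\|\bA\|_\Fr^2/d_2\lesssim r_1d_2^{-\delta_0}$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:noise}--\ref{as:load} hold. There are constants $\kappa,C>0$ with the following property. If
\begin{equation}\label{eq:cond}
r_1\le\kappa d_2,\qquad r_2\le\kappa d_1,\qquad \eta_\bA/\kappa\le\rho_1<1,\qquad\eta_\bB/\kappa\le\rho_2<1,
\end{equation}
then, with probability at least $1-\exp(-\kappa n^\varphi d^{\varphi/2})-\exp(-\kappa d)$, for all starting values and all $i\ge0$,
\begin{equation}\label{eq:main}
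\max\bigg\{\frac{\eps_\bA^{(i)}}{\eps_\bA+\eta_\bA\eps_\bB},\ \frac{\eps_\bB^{(i)}}{\eps_\bB+\eta_\bB\eps_\bA}\bigg\}
\le C\big(1+\rho^{\,i-\tau-2}+4^{-i}h_0\big).
\end{equation}
In particular, $\eps_\bA^{(i)}\lesssim\beps_\bA$ and $\eps_\bB^{(i)}\lesssim\beps_\bB$ for every $i\ge\max\{\tau+2,\ \log_4r_1\}$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
The last two bounds are the conclusion of Theorem~4.2 of \citet{chen2025}, with their $c_1=c_2=1/\kappa$ and with constants free of the ranks and of $\rho$. For fixed $\rho_1,\rho_2$, \eqref{eq:main} gives these bounds already at $i=\tau$, as printed there, whenever $h_0\lesssim1$. This covers bounded ranks. It also covers growing ranks if the entries of $\bX_t$ have bounded variance, since then $\|\bA\|_\Fr^2\lesssim d_2$. One event serves all $i$, so \eqref{eq:main} holds under any stopping rule.
\end{remark}

The theorem follows by iterating a pair of inequalities for a single update.

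\begin{proposition}\label{prop:step}
There is a constant $K\ge1$ such that, for every sufficiently small $\kappa$, the following holds under the conditions and with the probability of Theorem~\ref{thm:main}. For every projection $\bQ$ of rank $r_2$, the update $\bP=\Proj_{r_1}(\sum_t\bX_t^\top(\bI-\bQ)\bX_t)$ satisfies
\begin{align}
h_\bA(\bP)&\le\tfrac12\{1+h_\bB(\bQ)\},\label{eq:hstep}\\
\|\bP-\bP_\bA\|&\le K\{1+h_\bB(\bQ)\}\,\eps_\bA+K\eta_\bA\|\bQ-\bP_\bB\|,\label{eq:estep}
\end{align}
and the same is true in the transposed model.
\end{proposition}

Inequality \eqref{eq:hstep} brings $h$ down to a constant at a geometric rate. Once $h$ is bounded, \eqref{eq:estep} is a linear contraction.

\subsection{Sharpness of the Rank Condition and the Iteration Count}\label{sec:sharp}

At $i=\tau$ the constant has to depend on $\rho$, because $\tau$ is rounded down. Indeed, as $n\to\infty$ with the dimensions fixed, one may let $\rho\to0$. Then $\tau=0$ eventually, while the start is arbitrary. The two other differences from the printed statement are also forced.

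\begin{proposition}\label{prop:ex}
There are Gaussian models with $d_1=d_2=d$ and $r_1=r_2=r$, satisfying Assumptions~\ref{as:noise}--\ref{as:load} with absolute constants, and starts with $\eps_\bA^{(0)}=\eps_\bB^{(0)}<1$, that behave as follows. Limits are taken as $n\to\infty$ with $d$ fixed, so $\eta_\bA,\eta_\bB\to0$.

(i) For any even $d$ and $r=d/2$, one can have $\beps_\bA\to1/d$ and $\inf_{i\ge1}\eps_\bA^{(i)}\to1$ in probability.

(ii) Fix $\kappa\in(0,1/2]$, $\rho_1,\rho_2\in(0,1)$ and $C_0\ge1$. For arbitrarily large $r\le\kappa d$, one can have $\tau\le\log(2C_0)/\log(1/\rho)$ while, with probability tending to one,
\[
\eps_\bA^{(i)}>C_0\,\beps_\bA\qquad\text{for all }\ 0\le i\le c_\kappa\log r/\log\log r .
\]
Here $c_\kappa>0$ depends only on $\kappa$.
\end{proposition}

Thus no count of the form $\tau+O(1)$ is valid for all ranks, and $\log_4r_1$ in Theorem~\ref{thm:main} is optimal up to a factor of order $\log\log r_1$.

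\section{Tail Inequality for Multilinear Forms}\label{sec:ineq}

For a real random variable $\xi$ and $\nu\ge1/2$, let $\|\xi\|_{(\nu)}=\sup_{q\ge2}q^{-\nu}\|\xi\|_{L^q}$. As usual, $\|\xi\|_{(\nu)}\lesssim1$ is equivalent to $\PP(|\xi|>x)\le\exp(1-cx^{1/\nu})$ for all $x>0$. The Cauchy--Schwarz inequality gives $\|\xi\zeta\|_{(2\nu)}\lesssim\|\xi\|_{(\nu)}\|\zeta\|_{(\nu)}$. The first lemma is well known; see \citet{kc2022} for sharper forms.

\begin{lemma}\label{lem:sum}
If the $\xi_j$ are independent and centered with $\|\xi_j\|_{(\nu)}\le1$, then $\|\sum_jw_j\xi_j\|_{(\nu)}\le C_\nu\|\bw\|$.
\end{lemma}

With $\beta=1/\theta_2$, Assumptions~\ref{as:rows} and \ref{as:tail} therefore give, for fixed vectors,
\begin{equation}\label{eq:marg}
\|\bw^\top\bF_t\bu\|_{(\beta)}\lesssim\|\bw\|\|\bu\|,\qquad \|\bv^\top\bG_t\bz\|_{(\beta)}\lesssim\|\bv\|\|\bz\|.
\end{equation}

\begin{lemma}\label{lem:net}
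Suppose Assumption~\ref{as:mix} holds. Let $T$ be a random multilinear form on at most four finite-dimensional normed spaces, and let $\|T\|$ be its supremum over unit arguments. Let $p\ge0$, and let $k$ be $p$ plus the sum of the dimensions. Each conclusion below holds with probability at least $1-\exp(-p)/12$.

(a) Suppose that, for all fixed unit arguments, $T=\sum_{t=1}^n\xi_t$, where $\xi_t$ is a centered function of $(\bF_t,\bG_t)$ with $\|\xi_t\|_{(2\beta)}\le s$. Then $\|T\|\lesssim s(\sqrt{nk}+k^\gamma)$.

(b) Suppose that, for all fixed unit arguments, $T$ is centered Gaussian with variance at most $s^2$. Then $\|T\|\lesssim s\sqrt k$.
\end{lemma}

\section{Conclusion}\label{sec:concl}

The convergence rates of COMPAS follow from one singular value inequality and one covering lemma. Following the missed loadings alongside the principal angle makes the argument global and keeps the ranks out of the constants. It also explains the transient of about $\log r_1$ iterations that can occur when the ranks grow. We have not revisited the distributional results of \citet{chen2025}.

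\begin{appendices}

\section{Proofs of the Main Results}\label{app:main}

Throughout, $\kappa\le1/2$ is sufficiently small, and no implied constant depends on it. Put
\[
m=d_2+d_1r_2,\qquad N_1=n+(d_1+r_1)^\gamma,\qquad N_2=n+(d_2+r_2)^\gamma,\qquad p=\kappa\min\{d,\ (n\sqrt d)^\varphi\}.
\]
Both $m$ and $m'=d_1+d_2r_1$ are at least $d_1+d_2$, and $mm'\ge r_1r_2d_1d_2$. Since $\delta_0\le\delta_1$,
\[
\kappa^2\ge\eta_\bA\eta_\bB\ge\frac{r_1r_2(mm')^\gamma}{n^2d_1d_2}\ge\bigg(\frac{r_1r_2(d_1+d_2)^{\gamma-1}}{n}\bigg)^2 .
\]
Together with $r_1\le\kappa d_2$, $r_2\le\kappa d_1$ and $d_j+r_j\le2d_jr_j$, this gives
\begin{equation}\label{eq:size}
r_1\le r_1^\gamma\le\kappa n,\qquad r_2N_1\le3\kappa nd_1,\qquad r_1N_2\le3\kappa nd_2 .
\end{equation}

\subsection{The Stochastic Terms}

\begin{lemma}\label{lem:event}
With probability at least $1-\exp(-p)$, the bounds below and their counterparts in the transposed model hold for all unit vectors $\bu,\bv,\bw$, all $\bM\in\RR^{d_1\times r_2}$, and all $\bD\in\RR^{d_1\times d_1}$ of rank at most $2r_2$:
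\begin{align}
\textstyle\sum_t\|\bF_t\bu\|^2&\asymp nd_1,\tag{E1}\label{E1}\\
\textstyle\sum_t(\bw^\top\bF_t\bu)^2&\lesssim N_1,\tag{E2}\label{E2}\\
\textstyle\|\sum_t\bF_t^\top\bM\bG_t^\top\|&\lesssim(\sqrt{nm}+m^\gamma)\|\bM\|_\Fr,\tag{E3}\label{E3}\\
\textstyle\sum_t\|\bE_t\bv\|^2&\lesssim nd_1+d_2,\tag{E4}\label{E4}\\
\textstyle\|\sum_t\bF_t^\top(\bI-\bP_\bB)\bE_t\|&\lesssim\sqrt{nd_1d_2},\tag{E5}\label{E5}\\
\textstyle\|\sum_t\bF_t^\top\bD\bE_t\|&\lesssim(\sqrt{nm}+m^\gamma)\|\bD\|_\Fr.\tag{E6}\label{E6}
\end{align}
\end{lemma}

\begin{proof}
Each of the twelve bounds is one application of Lemma~\ref{lem:net}. The first three use part (a).

\eqref{E1}. Center the form $\sum_t\bu^\top\bF_t^\top\bF_t\bu'$. Each summand is a sum of $d_1$ independent centered products, so $s\lesssim\sqrt{d_1}$ by Lemma~\ref{lem:sum}. By \eqref{eq:size}, $k=p+2r_1$ satisfies $k\lesssim\kappa nd_1$ and $k^\gamma\lesssim\kappa n\sqrt{d_1}$. The centered form thus has norm $\lesssim\sqrt\kappa\,nd_1$, whereas $\EE\sum_t\|\bF_t\bu\|^2\asymp nd_1$.

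\eqref{E2}. Center the four-linear form $\sum_t(\bw^\top\bF_t\bu)(\bw'^\top\bF_t\bu')$. By \eqref{eq:marg}, the mean is $O(n)$ and $s\lesssim1$. Now use $k\lesssim d_1+r_1$ and $\sqrt{nk}\le n+k^\gamma$.

\eqref{E3}. Take $\sum_t\bu^\top\bF_t^\top\bM\bG_t^\top\bv$ as a form in $(\bu,\bM,\bv)$, with the Frobenius norm on $\bM$. Then $k\lesssim m$. Given $\bG_t$, the summand is centered with $L^q$ norm $\lesssim q^\beta\|\bM\bG_t^\top\bv\|$, by \eqref{eq:marg}. Applying \eqref{eq:marg} to each row of $\bM$ shows that $\|\bM\bG_t^\top\bv\|^2$ has $L^{q/2}$ norm $\lesssim q^{2\beta}\|\bM\|_\Fr^2$. Hence $s\lesssim1$.

For the other three, condition on factors satisfying \eqref{E1} and \eqref{E2}, and use part (b).

\eqref{E4}. Take $\sum_t\bz_t^\top\bE_t\bv$ as a form in $(\bz_1,\dots,\bz_n)\in\RR^{nd_1}$ and $\bv$. Here $s\lesssim1$ and $k\lesssim nd_1+d_2$.

\eqref{E5}. Take $\sum_t\bu^\top\bF_t^\top(\bI-\bP_\bB)\bE_t\bv$. Here $s^2\lesssim nd_1$ by \eqref{E1}, and $k\lesssim d_2$.

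\eqref{E6}. Take $\sum_t\bu^\top\bF_t^\top\bR\bV^\top\bE_t\bv$ as a form in $(\bu,\bR,\bV,\bv)$, where $\bR,\bV\in\RR^{d_1\times2r_2}$ carry the Frobenius and the spectral norm, respectively. Its variance is $\lesssim\sum_t\|\bR^\top\bF_t\bu\|^2\lesssim N_1$, by \eqref{E2} for each column of $\bR$. As $k\lesssim m$ and $d_1+r_1\le m$, its norm is $\lesssim\sqrt{N_1m}\le\sqrt{nm}+m^\gamma$. Every admissible $\bD$ equals $\bR\bV^\top$ with $\|\bV\|=1$ and $\|\bR\|_\Fr=\|\bD\|_\Fr$.
\end{proof}

Note that $\exp(-p)\le\exp(-\kappa n^\varphi d^{\varphi/2})+\exp(-\kappa d)$. The rest of the proof is deterministic and takes place on the event of Lemma~\ref{lem:event}.

\subsection{Proof of Proposition~\ref{prop:step}}

If $\bL$ has rank at most $r$ and $\bP$ projects on $r$ leading right singular vectors of a matrix $\bW$ of the same size, then
\begin{equation}\label{eq:EY}
\|\bL(\bI-\bP)\|\le\sigma_{r+1}(\bW)+\|\bW-\bL\|\le2\|\bW-\bL\|,
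\end{equation}
by the triangle inequality and the Eckart--Young theorem.

Fix $\bQ$, and write $e=\|\bQ-\bP_\bB\|$, $h=h_\bB(\bQ)$, $\bM=(\bI-\bQ)\bB$ and $y=\|\bM\|_\Fr=\sqrt{d_1h}$. Since $\sigma_{r_2}(\bB)\gtrsim1$ and $\|\bB\|_\Fr\lesssim\sqrt{r_2}\,b$,
\begin{equation}\label{eq:y}
\|\bQ-\bP_\bB\|_\Fr\lesssim y\lesssim\sqrt{r_2}\,b\,e .
\end{equation}
Stack the matrices $(\bI-\bQ)\bX_t$ vertically to form
\[
\bY=\bF\bA^\top+\bZ,
\]
where $\bF$ has blocks $(\bI-\bQ)\bF_t$ and $\bZ$ has blocks $\bM\bG_t^\top+(\bI-\bQ)\bE_t$. The update is $\bP=\Proj_{r_1}(\bY^\top\bY)$. We have
\begin{align}
\sigma_{r_1}^2(\bF)&\ge c\,nd_1-Cr_2N_1\gtrsim nd_1,\label{eq:F}\\
\|\bZ\|^2&\lesssim nd_1+d_2+N_2y^2,\label{eq:Z}\\
\|\bF^\top\bZ\|&\lesssim\sqrt{nd_1d_2}+(\sqrt{nm}+m^\gamma)\,y.\label{eq:FZ}
\end{align}
For \eqref{eq:F}, subtract from \eqref{E1} the bound \eqref{E2} for each vector in an orthonormal basis of the range of $\bQ$, and use \eqref{eq:size}. For \eqref{eq:Z}, use \eqref{E4}, and apply the counterpart of \eqref{E2} for $\bG_t$ to each row of $\bM$. For \eqref{eq:FZ}, apply \eqref{E3}, \eqref{E5}, \eqref{E6} and \eqref{eq:y} to
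\[
\bF^\top\bZ=\sum_t\bF_t^\top\bM\bG_t^\top+\sum_t\bF_t^\top(\bI-\bP_\bB)\bE_t+\sum_t\bF_t^\top(\bP_\bB-\bQ)\bE_t .
\]

\medskip\noindent\textbf{The missed loadings.}
Inequality \eqref{eq:EY} with $\bW=\bY$ and $\bL=\bF\bA^\top$ gives $\sigma_{r_1}(\bF)\|(\bI-\bP)\bA\|\le2\|\bZ\|$. By \eqref{eq:F}, \eqref{eq:Z} and \eqref{eq:size},
\[
h_\bA(\bP)\lesssim\frac{r_1\|\bZ\|^2}{nd_1d_2}\lesssim\frac{r_1}{d_2}+\frac{r_1}{nd_1}+\frac{r_1N_2}{nd_2}\,h\lesssim\kappa(1+h).
\]
For small $\kappa$ this is \eqref{eq:hstep}.

\medskip\noindent\textbf{The angle.}
Let $\Lambda=nd_1d_2^{1-\delta_1}$, so that
\[
\Lambda\eps_\bA=nd_1+a\sqrt{nd_1d_2},\qquad\Lambda\eta_\bA=r_2ab\,m^\gamma+r_2b^2d_2^\gamma .
\]
The symmetric matrix $\bL=\bA\bF^\top\bF\bA^\top$ has the same range as $\bA$, and $\sigma_{r_1}(\bL)\gtrsim\Lambda$ by \eqref{eq:F}. Hence $\|\bL(\bI-\bP)\|\gtrsim\Lambda\|\bP-\bP_\bA\|$, and \eqref{eq:EY} with $\bW=\bY^\top\bY$ gives
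\begin{align*}
\Lambda\|\bP-\bP_\bA\|&\lesssim a\|\bF^\top\bZ\|+\|\bZ\|^2\\
&\lesssim\big[\Lambda\eps_\bA+d_2+ny^2\big]+\big[a\,m^\gamma y+(d_2^\gamma+r_2^\gamma)y^2\big]+a\,y\sqrt{nm}.
\end{align*}
We have $d_2\le\Lambda\eta_\bA\le\Lambda\le nd_1a^2$, so $d_2\le a\sqrt{nd_1d_2}$. Also $ny^2=nd_1h$. The first bracket is therefore $\lesssim(1+h)\Lambda\eps_\bA$. The second bracket is $\lesssim\Lambda\eta_\bA e$, by \eqref{eq:y}, $e\le1\le a$ and $b\,r_2^\gamma\le m^\gamma$.

For the last term, if $d_1r_2\le d_2$, then $m\le2d_2$ and $ay\sqrt{nm}\le\sqrt{2h}\,\Lambda\eps_\bA$. Otherwise $a^2\le d_2<d_1r_2$, and the inequality of arithmetic and geometric means gives
\[
a\,y\sqrt{nm}\le ny\sqrt{d_1}+\frac{a^2my}{\sqrt{d_1}}\le nd_1\sqrt h+\sqrt{r_2}\,a\,m\,y\lesssim\sqrt h\,\Lambda\eps_\bA+\Lambda\eta_\bA e .
\]
Dividing by $\Lambda$ proves \eqref{eq:estep}. The same argument applies to the transposed model.\qed

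\subsection{Proof of Theorem~\ref{thm:main}}

Take $\kappa\le1/(3K)$, so that $K^2\eta_\bA\eta_\bB\le\rho/8$. By \eqref{eq:hstep}, the value of $h$ after $j$ updates is at most $1+2^{-j}h_0$. Both inputs of iteration $i$ thus satisfy $1+h\le\lambda_i:=2+4^{1-i}h_0$. By \eqref{eq:estep}, for $i\ge1$,
\begin{align*}
\eps_\bB^{(i)}&\le K\lambda_i\eps_\bB+K\eta_\bB\eps_\bA^{(i-1)},\\
\eps_\bA^{(i)}&\le K\lambda_i\eps_\bA+K\eta_\bA\eps_\bB^{(i)}\le K^2\lambda_i\beps_\bA+(\rho/8)\,\eps_\bA^{(i-1)} .
\end{align*}
Since $\lambda_{i-1}\le4\lambda_i$, induction on the second line gives
\[
\eps_\bA^{(i)}\le2K^2\lambda_i\beps_\bA+\rho^i\eps_\bA^{(0)}\qquad(i\ge0).
\]
Substituting this in the first line and using $\eta_\bB\beps_\bA\le\beps_\bB$ gives
\[
\eps_\bB^{(i)}\le9K^3\lambda_i\beps_\bB+K\rho^{i-1}\eta_\bB\eps_\bA^{(0)}\qquad(i\ge1).
\]
The definition of $\tau$ yields $\eps_\bA^{(0)}\le\rho^{-\tau-1}\eps_\bA$ and $\eps_\bB^{(0)}\le\rho^{-\tau-1}\eps_\bB$. This proves \eqref{eq:main} for all $i\ge0$. The last assertion follows from $h_0\lesssim r_1$.\qed

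\section{Proofs of the Technical Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
It suffices to bound the $L^q$ norm for even $q$. By symmetrization, at the cost of a factor $2$, we may assume that the $\xi_j$ are symmetric. Let $g_j$ be independent standard normal variables. For even $\ell\le q$ we have $\|\xi_j\|_{L^\ell}\le\ell^\nu\le Cq^{\nu-1/2}\|g_j\|_{L^\ell}$. Only even powers contribute to the expansion of $\EE(\sum_jw_j\xi_j)^q$. Comparing term by term,
\[
\Big\|\sum_jw_j\xi_j\Big\|_{L^q}\le Cq^{\nu-1/2}\Big\|\sum_jw_jg_j\Big\|_{L^q}\le Cq^\nu\|\bw\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
We use the following form of Theorem~1 of \citet{mpr2011}; their Remark~1 covers strong mixing, and their Remark~3 bounds the variance parameter. Let the $\xi_t$ be centered real variables with $\alpha(j)\le\exp(-cj^{\theta_1})$ and $\PP(|\xi_t|>x)\le\exp(1-x^{\theta_2/2})$, and let $1/\varphi=1/\theta_1+2/\theta_2>1$. Then, for $n\ge4$ and $x>1$,
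\begin{equation}\label{eq:mpr}
\PP\Big(\Big|\sum_{t\le n}\xi_t\Big|\ge x\Big)\le n\exp(-x^\varphi/C)+2\exp\{-x^2/(Cn)\},
\end{equation}
where $C$ depends only on $c,\theta_1,\theta_2$. Padding with zeros extends this to $n<4$, up to constants.

By independence, the mixing coefficients of the pair $(\bF_t,\bG_t)$ are at most the sum of those of its components \citep[Theorem~5.1]{bradley2005}. They are also at most $1/4$, so they satisfy the required bound with $c/2$ in place of $c$. Thus \eqref{eq:mpr} applies in case (a), after rescaling.

Let $z\ge1$ and $x=C'(\sqrt{nz}+z^\gamma)$. Then $x^\varphi\ge C'^\varphi\max\{n^{\varphi/2},z\}$ and $x^2/n\ge C'^2z$, so for large $C'$ the bound \eqref{eq:mpr} is at most $\exp(-z)$. For fixed unit arguments we conclude that, outside an event of probability $\exp(-z)$, $|T|\lesssim s(\sqrt{nz}+z^\gamma)$ in case (a). In case (b), the Gaussian tail gives $|T|\lesssim s\sqrt z$ with the same probability.

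By comparison of volumes, the unit sphere of an $\ell$-dimensional normed space has a $1/8$-net of at most $17^\ell$ points. Replacing the arguments one at a time shows that $\|T\|\le\max|T|+(4/8)\|T\|$, where the maximum is over the product of the nets. A union bound with $z=7k$ finishes the proof, since $17^k\exp(-7k)\le\exp(-4k)\le\exp(-p)/12$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

Let all entries of all $\bE_t,\bF_t,\bG_t$ be independent centered normal variables. The noise has variance $1$. Row $j$ of $\bF_t$ and of $\bG_t$ has entries of variance $s_j$, where $s_j=3$ for $r<j\le2r$ and $s_j=1$ otherwise. Let $\bA=\bB$ have columns $\sqrt{\mu_j}\,\be_j$, $j\le r$, where the $\be_j$ are the coordinate vectors of $\RR^d$. Start both estimates from the span of the vectors $\cos\vartheta\,\be_j+\sin\vartheta\,\be_{r+j}$, $j\le r$. The initial errors equal $\sin\vartheta$.

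For either update in \eqref{eq:compas} with input $\bQ$, the matrix to be diagonalized, divided by $n$, converges in probability to
\[
w\,\bA\bA^\top+x\,\diag(s_1,\dots,s_d)+(d-r)\bI,\qquad w=\sum_js_j(1-Q_{jj})\le3d,\quad x=\|(\bI-\bQ)\bA\|_\Fr^2 .
\]
The convergence is uniform in $\bQ$, because the matrix is affine in $\bQ$. The limit is diagonal, and its $r$ entries with index in $(r,2r]$ exceed the entry of index $j\le r$ by $2x-w\mu_j$. If this difference is at least a fixed positive number, then the output $\bP$ satisfies $\|\bP\be_j\|=o_\PP(1)$, uniformly in $\bQ$. We then say that the update \emph{loses} $j$. An update that loses some $j\le r$ has error $1-o_\PP(1)$.

(i) Take $r=d/2$, all $\mu_j=d$, and $\delta_0=\delta_1=0$. Then $\beps_\bA\to1/d$. At $\bQ=\bI-\bP_\bA$ we have $w=r$ and $x=rd$, so $2x-w\mu_j=rd$. Every input in a small neighborhood of $\bI-\bP_\bA$ therefore loses all $j\le r$, and its output is within $o_\PP(1)$ of $\bI-\bP_\bA$. If $\vartheta<\pi/2$ is close to $\pi/2$, then with probability tending to one the iterates never leave this neighborhood.

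(ii) For a large integer $L$, put $q=\lceil4(L+1)/\kappa\rceil$, $d=q^{4L}$ and $r=4(L+1)d/q\le\kappa d$. Split $\{1,\dots,r\}$ into groups $J_0,\dots,J_L$ of size $4d/q$. Set $\mu_j=d$ on $J_0$, and $\mu_j=\omega_\ell:=d^{1/2}q^{-\ell}$ on $J_\ell$ for $\ell\ge1$. Assumption~\ref{as:load} holds with $\delta_0=0$ and $\delta_1=3/4$, so $d^{-1/4}\le\eps_\bA\le\beps_\bA\to d^{-1/4}$. Choose $\sin\vartheta=2C_0d^{-1/4}$, which is less than $1$ for large $L$. Then $\tau\le\log(2C_0)/\log(1/\rho)$, and $\eps_\bA^{(0)}>C_0\beps_\bA$ for large $n$.

An input with $x\ge2d\omega_\ell$ has $2x-w\omega_\ell\ge d\omega_\ell$, so the update loses $J_\ell$. At the start, $x\ge(4d/q)\,d\sin^2\vartheta\ge4d\omega_1$. After an update that loses $J_\ell$ with $1\le\ell<L$,
\[
x\ge(4d/q)\,\omega_\ell-o_\PP(1)=4d\omega_{\ell+1}-o_\PP(1).
\]
By induction, update $\ell$ loses $J_\ell$ for each $\ell\le L$. Hence $\eps_\bA^{(i)}\to1>C_0d^{-1/4}$ in probability for $1\le i\le L/2$. Finally, $\log r$ is of order $L\log L$ for fixed $\kappa$, so $L/2\ge c_\kappa\log r/\log\log r$.\qed

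\end{appendices}
\end{document}
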